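# Bayesian prediction at the cost of optimization: Stochastic gradient Langevin dynamics with complex step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced methods find the mode of a logistic regression posterior with $\tilde O(n+\kappa)$ single-example gradients, where $n$ is the sample size and $\kappa$ the condition number. Existing guarantees for posterior expectations either lose a further polynomial factor or restrict the design. We remove this gap for every dataset with bounded features. Our algorithm is a variance-reduced Langevin method whose step sizes are random complex numbers. After $\tilde O(n+\kappa)$ steps, its bias for the posterior mean and for predictive probabilities is at most $\delta$. The number of steps is polylogarithmic in $1/\delta$ and independent of the dimension. In particular, under a standard Gaussian prior, Bayesian predictions can be computed to any fixed accuracy in nearly linear time. The main step of the proof bounds, in operator norm, the sensitivity of the algorithm to its step sizes.

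## 1 Introduction

Bayesian prediction in a generalized linear model requires integrating against a posterior $\pi\propto e^{-V}$ on $\mathbb R^d$, with

$$V(x)=\frac\lambda2|x|^2+\sum_{i=1}^n u_i(\langle a_i,x\rangle).\tag{1}$$

Here $\lambda>0$ is the prior precision, the $a_i$ are feature vectors in the unit ball, and the $u_i$ are convex losses. The basic example is logistic regression, where $u_i(z)=\log(1+e^{-y_iz})$ and $y_i\in\{\pm1\}$. The predictive probability at a test point $v$ is then

$$p(v)=\int \operatorname{sig}(\langle v,x\rangle)\,d\pi(x),\qquad \operatorname{sig}(z)=\frac1{1+e^{-z}}.$$

Put $\kappa=1+n/\lambda$. SVRG and SAGA [JZ13, DBL14] minimize $V$ in $\tilde O(n+\kappa)$ steps, each of which reads one example and takes $O(d)$ operations. For $\lambda\asymp1$ this is nearly linear in the size of the input. We ask whether $p(v)$ can be approximated at the same cost on every dataset.

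**Classical guarantees and their limitation.** The standard scalable method is stochastic gradient Langevin dynamics [WT11], which approximates the diffusion

$$dY_t=-\nabla V(Y_t)\,dt+\sqrt2\,dB_t\tag{2}$$

using subsampled gradients. At a constant step size it is biased [BDM18]. Extrapolation [Dur+16] and variance reduction [Dub+16, Cha+18, ZXG18] reduce the bias, but the step size must still shrink polynomially with the tolerance. Exact subsampling methods exist [BFR19], although exactness need not bring a computational gain [JPS20]. A representative high-accuracy guarantee is the following.

**Proposition 1.1** ([LST21]). *If $0\le u_i''\le1$, one can sample from $\pi$ within total variation distance $\delta$ using $\tilde O\big(n+\kappa\max\{d,\sqrt{nd}\}\big)$ single-example queries.*

For $\lambda\asymp1$ and $d\asymp n$, this is $n^2$ queries, compared with $n$ for optimization. The dimension-free bounds for Lipschitz losses [FMZ22, GLL22] also give $n^2$. The stochastic-query sampler of [CCDR26] depends polynomially on the dimension and on the gradient noise. Better full-gradient samplers cannot close the gap, since Gaussian targets already require $\tilde\Omega(\min\{\sqrt\kappa,d\})$ full gradients [Che+23].

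Faster results are available for special designs. Nearly linear time is achieved in [LSV18] for well-conditioned problems with incoherent data. For probit regression, the number of data-augmentation sweeps is bounded in terms of $\|\sum_i a_ia_i^\top\|_{\rm op}/\lambda$ [AZ25], which can be of order $\kappa$.

These works sample the whole vector $x$, whereas a prediction involves one marginal. Chen, Pedrotti and Whalley [CPW26] study low-dimensional marginals of the full-gradient unadjusted Langevin algorithm for (1). With random data, they obtain dimension-free bounds when $n$ is very small or very large relative to $d$. They also show that, for $n=d$, the bias of the mean can be $\sqrt d$ times the step size [CPW26, Theorem 4 and its proof]. Restricting attention to marginals is therefore not enough to make the usual discretization dimension-free.

### 1.1 Our contributions

We answer the question affirmatively for the following class of models.

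**Assumption 1.1.** We have $|a_i|\le1$. Each $g_i:=u_i'$ satisfies $|g_i(0)|\le1$ and $0<g_i'\le1$ on $\mathbb R$. It extends holomorphically to $\mathbb S=\{|\operatorname{Im}z|<1/2\}$, where $|g_i''|\le4|g_i'|$.

This covers the logistic loss, for which $g_i''/g_i'=-\tanh(z/2)$. It also covers $\log\cosh(z-y)$, the pseudo-Huber loss $\sqrt{1+(z-y)^2}$, and $(z-y)^2/2$ with $|y|\le1$. No model for the data is assumed. Since $g_i'$ cannot vanish on $\mathbb S$, integrating its logarithmic derivative gives

$$g_i'(z')=g_i'(z)\,e^{w}\quad\text{with }|w|\le4|z-z'|,\qquad z,z'\in\mathbb S.\tag{3}$$

We take $\lambda\le1$ from now on, so that $n+\kappa\asymp n/\lambda$. A larger $\lambda$ is reduced to $1$ by rescaling $x$, which only shortens the features and the test vectors.

**Complex step sizes.** Let $\omega=4e^{\mathrm i\phi}$, where $\phi$ has density $(1+\frac12\cos\phi)/(2\pi)$ on $(-\pi,\pi)$. Then $\mathbb E\omega=1$ and $\mathbb E\omega^j=0$ for all $j\ge2$. Hence

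$$\mathbb E H(\omega)=H(0)+H'(0)\tag{4}$$

for every $H$ holomorphic near the closed disc of radius $4$. On average, a step of size $\omega/m$ has exactly its first-order effect.

We extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^d$. Let $\Pi$ be the projection of $\mathbb C$ onto $\{|\operatorname{Im}z|\le1/20\}$, and set

$$\tilde g_i(z)=g_i(\Pi z)+z-\Pi z.$$

The algorithm has a rate $m$, a horizon $T$, and a state $(X,c)\in\mathbb C^d\times\mathbb C^n$. It starts from $X_0\sim\mathcal N(0,I/\lambda)$ and $c=0$. Each example carries an independent Poisson clock of rate $m$. Between rings,

$$dX_t=-\Big(\lambda X_t+\sum_i c_ia_i\Big)dt+\sqrt2\,dB_t,\tag{5}$$

where $B$ is a real Brownian motion. When clock $i$ rings, we draw a fresh $\omega$ and set

$$\nu=\tilde g_i(\langle a_i,X\rangle)-c_i,\qquad X\leftarrow X-\frac\omega m\,\nu\,a_i,\qquad c_i\leftarrow c_i+\nu.\tag{6}$$

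The output is $X_T$. Equation (5) has explicit Gaussian transitions, and $\sum_ic_ia_i$ can be updated incrementally. Each ring therefore costs one evaluation of some $g_i$ and $O(d)$ operations. We call this a *step*, and count exact arithmetic and scalar random draws at unit cost. The expected number of steps is $mnT$.

**Theorem 1** (Informal). *For Bayesian logistic regression with any data in the unit ball, the following hold.*

1. *After $\tilde O(n+\kappa)$ steps, the algorithm returns estimates of the posterior mean and of $p(v)$ with bias at most $\delta$. The dependence on $1/\delta$ is polylogarithmic.*
2. *Averaging independent runs gives $p(v)$ within $\varepsilon$ in $\tilde O((n+\kappa)/\varepsilon^2)$ steps.*
3. *After $\tilde O((n+\kappa)/\varepsilon)$ steps, any prescribed polynomial number of projections of $\operatorname{Re}X_T$ are, with high probability, within $\varepsilon$ of those of an exact posterior sample.*

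To our knowledge, this is the first nearly linear-time guarantee for Bayesian logistic prediction with an arbitrary design. It concerns expectations and marginals. We do not claim that the whole vector is accurate in total variation, and we do not reach the accelerated optimization rate $n+\sqrt{n\kappa}$ [All17].

**Related ideas.** With $\omega\equiv1$, the algorithm is a continuous-time form of SAGA Langevin dynamics [Dub+16]. Exact integration of the prior appears in [FMZ22], and Poisson-clock optimization methods appear in [Eve+21].

Complex noise has been used to debias analytic functions of a Gaussian mean [Ste89]. Complex time steps are used in splitting methods [CCDV09], and (4) is a simple instance of a positive representation of a complex weight [Wei02].

The complex Langevin method of physics [Par83] also evaluates holomorphic observables along a complexified process. Its formal justification can fail when the process makes large imaginary excursions [ASS10]. Excluding such excursions, uniformly in the dimension, is the main difficulty here.

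**Overview of proof techniques.** By (4), the algorithm and (2) have the same generator on holomorphic functions, as long as no $\langle a_i,X\rangle$ leaves the strip. We compare the algorithm with a stationary solution of (2) driven by the same Brownian motion. Their Euclidean distance can be large, so we work one direction at a time. As in [CPW26], we treat the mean separately from the fluctuations, which are controlled by an operator norm.

A matrix supermartingale bounds the derivative of the state with respect to all past step sizes. Imaginary parts have mean zero by conjugation symmetry, so this bound makes them small. Applying (4) to a hyperbolic cosine then shows that the real parts of the error are small as well. Finally, a global contraction removes the need to start at stationarity.

**Paper organization.** Section 2 proves a tracking theorem for a deterministic reference path. Section 3 deduces Theorem 1. Appendix A proves the sensitivity bound, and Appendix B contains the remaining estimates.

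## 2 Unbiased tracking of a reference path

Fix continuous functions $z_1,\dots,z_n\colon[0,T]\to\mathbb R$. They will later be the projections $\langle a_i,Y_t\rangle$, and the process $D$ below will be $X-Y$.

Start from $D_0=0$ and $c_i=g_i(z_i(0))$. Between rings, let

$$\dot D_t=-\lambda D_t-\sum_i\big(c_i-g_i(z_i(t))\big)a_i.\tag{7}$$

When clock $i$ rings, set

$$\nu=\tilde g_i\big(z_i(t)+\langle a_i,D\rangle\big)-c_i,\qquad D\leftarrow D-\frac\omega m\nu a_i,\qquad c_i\leftarrow c_i+\nu.\tag{8}$$

Let $\mathcal V$ be a finite family of vectors in the unit ball of $\mathbb R^d$ that includes $a_1,\dots,a_n$. Write $[x]=(\langle b,x\rangle)_{b\in\mathcal V}$.

**Theorem 2** (Tracking). *There is an absolute constant $C_*$ with the following property. Suppose that Assumption 1.1 holds and that*

$$T\ge1,\qquad 0<r\le\frac1{C_*},\qquad \ell\ge C_*\log\frac{|\mathcal V|T}{r},\qquad m=\frac{C_*\ell^4}{r},\qquad h=\frac r\ell .$$

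*Suppose also that*

$$|z_i(t)-z_i(s)|\le\sqrt r\quad\text{for all $i$, whenever }|t-s|\le h.\tag{9}$$

*Then there is an event $\mathcal G$ of probability at least $1-e^{-\ell/6}$ on which $\|[D_T]\|_\infty<r$. Moreover,*

$$\big|\mathbb E\big(\varphi([D_T])\mathbf 1_{\mathcal G}\big)\big|\le e^{-\ell/6}$$

*for every holomorphic $\varphi$ on $\{\|\zeta\|_\infty<1/2\}$ that vanishes at $0$ and is $1$-Lipschitz for $\|\cdot\|_\infty$.*

Throughout, $C$ denotes an absolute constant that does not depend on $C_*$, and $C_*$ is taken sufficiently large.

**A localized process.** Put $\beta_i(t)=g_i'(z_i(t))\in(0,1]$. Fix a smooth $\psi\colon[0,\infty)\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Suppressing $t$ on the right, define

$$G_i(t,w)=g_i(z_i)+\beta_iw+\psi(|w|/r)\big(g_i(z_i+w)-g_i(z_i)-\beta_iw\big),$$

$$\chi_i(t,\nu)=\psi\Big(\frac{|\nu|}{3\sqrt r\,\beta_i}\Big)\nu .$$

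Both maps commute with complex conjugation. By (3), the Taylor remainder in $G_i$ is at most $C\beta_ir^2$ on $|w|\le3r$, and its derivative is at most $C\beta_ir$. Writing $d$ for the real differential in the second argument, we get

$$\|dG_i-\beta_iI\|\le\beta_i/2,\qquad\|d\chi_i\|\le C,\qquad|\chi_i|\le9\sqrt r\,\beta_i.\tag{10}$$

The *localized process* follows (7), with (8) replaced by

$$\nu_i=G_i(t,\langle a_i,D\rangle)-c_i,\qquad D\leftarrow D-\frac{\nu_i+(\omega-1)\chi_i(t,\nu_i)}m\,a_i,\qquad c_i\leftarrow c_i+\nu_i.\tag{11}$$

Let $K=\lceil3mnT\rceil$. Let $\sigma$ be the minimum of $T$, the time of the $K$-th ring, and the first time at which some clock has been silent for a duration $h$. This time depends only on the clocks.

We realize the multiplier of the $j$-th ring as $\Omega(\xi_j)$, where $\xi\sim\mathcal N(0,I_K)$ and $\phi$ is the increasing quantile transform of $\xi_j$. The density of $\phi$ is even and bounded below. Hence $\Omega$ is smooth, $|\Omega'|\le C$, and $\Omega(-x)=\overline{\Omega(x)}$.

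Given the clocks, the localized state up to time $\sigma$ is a smooth function of $\xi$. We prove the following bound in Appendix A.

**Lemma 2.1** (Sensitivity in operator norm). *For $\log(4K)\le q\le m/C$, the localized process satisfies*

$$\Big(\mathbb E\sup_{t\le\sigma}\Big\|\frac{\partial D_t}{\partial\xi}\Big\|_{\rm op}^q\Big)^{1/q}\le C\sqrt{\frac{qr}{m}}.$$

We also use Pisier's inequality [Pis86, Theorem 2.2]: for a $C^1$ function $F$ of a standard Gaussian vector and $q\ge2$,

$$\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\big\||\nabla F|\big\|_{L^q}.\tag{12}$$

**Proof of Theorem 2.** In this proof $D$ is the localized process. Put $\alpha=\ell/r$. Choose a grid $\mathcal T\subset[0,T]$ that contains both endpoints, has mesh at most $1/(10n\alpha)$, and has at most $12n\alpha T$ points. The assumption on $\ell$ gives

$$4K+|\mathcal V||\mathcal T|\le e^{\ell/20}.\tag{13}$$

A silent period of length $h$ contains an interval $(jh/2,(j+1)h/2)$ with $j$ an integer. A union bound and the Poisson Chernoff bound give

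$$\mathbb P(\sigma<T)\le n(1+2T/h)e^{-mh/2}+e^{-mnT}\le e^{-\ell}.\tag{14}$$

*Step 1: a stopping time.* Let $\Phi_{s,t}$ be the flow of the deterministic vector field

$$W_t(x)=-\lambda x-\sum_i\big(G_i(t,\langle a_i,x\rangle)-g_i(z_i(t))\big)a_i .$$

By (10), the symmetric part of $dW_t$ is negative semidefinite. Thus $\Phi_{s,t}$ is $1$-Lipschitz for $s\le t$. It also fixes $0$ and commutes with conjugation. Define

$$\zeta_s(t)=[\Phi_{s,t}(D_s)],\qquad M_s=\max_{s\le t\le T}\|\zeta_s(t)\|_\infty,\qquad\tau=\sigma\wedge\inf\{s:M_s\ge r\}.$$

Let $s<\tau$. Then $\nu_i=G_i(s,\langle a_i,D_s\rangle)-c_i$ has the form

$$g_i(z_i(s)+w)-g_i(z_i(s')+w'),\qquad |w|,|w'|\le r,\quad |s-s'|\le h.$$

By (9), the two arguments lie within $2\sqrt r$ of $z_i(s)$ and within $3\sqrt r$ of each other. Hence (3) yields

$$|\nu_i|\le6\sqrt r\,\beta_i(s)\le1 .\tag{15}$$

The same holds for the left limits at $\tau$. Both cutoffs are therefore inactive, and the localized and original processes agree on $[0,\tau]$. Each jump in this interval has length at most $24\sqrt r/m<r$. In particular, $M_\tau<2r$.

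*Step 2: holomorphic martingales.* We claim that, for $t\le T$ and every holomorphic $\varphi$ on $\{\|\zeta\|_\infty<1/2\}$,

$$\mathbb E\,\varphi(\zeta_{\tau\wedge t}(t))=\varphi(0).\tag{16}$$

Let $F(s,x)=\varphi([\Phi_{s,t}(x)])$, which satisfies $\partial_sF+d_xF(W_s)=0$. Suppose that $s<\tau\wedge t$ and $|x-D_s|<r$. Since the flow is $1$-Lipschitz, the trajectory started from $x$ stays in $\{\|[\cdot]\|_\infty<2r\}$, where $W$ is holomorphic. Hence $F(s,\cdot)$ is holomorphic on this ball.

The ball contains $D_s-\omega\nu_ia_i/m$ for all $|\omega|\le4$. By (4),

$$m\,\mathbb E_\omega\big(F(s,D_s-\omega\nu_ia_i/m)-F(s,D_s)\big)=-d_xF(\nu_ia_i).$$

Between rings, $\dot D_s=W_s(D_s)+\sum_i\nu_ia_i$, so

$$\frac d{ds}F(s,D_s)=\sum_id_xF(\nu_ia_i).\tag{17}$$

The drift and the mean jumps cancel. The stopped process is therefore a bounded martingale, which proves (16).

*Step 3: imaginary parts.* Fix $t\in\mathcal T$ and $b\in\mathcal V$, and put $Z_s=\langle b,\Phi_{s,t}(D_s)\rangle$. Let $s\le\sigma\wedge t$ be a time that depends only on the clocks.

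Replacing $\xi$ by $-\xi$ conjugates the localized process. Given the clocks, $\operatorname{Im}Z_s$ is thus an odd function of $\xi$. Its gradient has norm at most $\|\partial D_s/\partial\xi\|_{\rm op}$. Apply (12) conditionally on the clocks, and then Lemma 2.1, with $q=3\ell$. Markov's inequality gives

$$\mathbb P\Big(|\operatorname{Im}Z_s|>\frac1{2\alpha}\Big)\le\big(C\alpha q\sqrt{r/m}\big)^q=\big(3C/\sqrt{C_*}\big)^q\le e^{-3\ell}.$$

Take a union bound over the times $s'\wedge\sigma\wedge t$, where $s'$ is a grid point or one of the first $K$ ring times. Between consecutive such times, and before $\tau$, we have $|\dot Z_s|\le n$ by (15) and (17). The random variable $Z=Z_{\tau\wedge t}$ therefore satisfies

$$\mathbb P(|\operatorname{Im}Z|>1/\alpha)\le e^{-2\ell}.\tag{18}$$

*Step 4: real parts.* By (16), $\mathbb E\cosh(\alpha Z)=1$. On the event $|\operatorname{Im}Z|\le1/\alpha$,

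$$\operatorname{Re}\cosh(\alpha Z)=\cosh(\alpha\operatorname{Re}Z)\cos(\alpha\operatorname{Im}Z)\ge\tfrac12\cosh(\alpha\operatorname{Re}Z).$$

On its complement, $|\cosh(\alpha Z)|\le e^{2\ell}$ because $|Z|<2r$. Together with (18), this gives

$$\mathbb E\big(\cosh(\alpha\operatorname{Re}Z)\mathbf 1_{\{|\operatorname{Im}Z|\le1/\alpha\}}\big)\le4.$$

Since $1/\alpha\le r/4$, it follows that

$$\mathbb P(|Z|\ge r/2)\le e^{-2\ell}+8e^{-\ell/4}\le9e^{-\ell/4}.\tag{19}$$

*Step 5: conclusion.* By (10) and $M_\tau<2r$, the map $t\mapsto\zeta_\tau(t)$ is $5nr$-Lipschitz on $[\tau,T]$. If $M_\tau\ge r$, some grid point $t\ge\tau$ therefore has $\|\zeta_\tau(t)\|_\infty\ge r/2$. By (13), (14) and (19), the event $\mathcal G=\{\sigma=T,\ M_\tau<r\}$ satisfies

$$\mathbb P(\mathcal G^c)\le e^{-\ell}+9e^{-\ell/5}\le e^{-\ell/6}.$$

On $\mathcal G$ we have $\tau=T$, the two processes agree, and $\zeta_\tau(T)=[D_T]$. For $\varphi$ as in the statement, (16) gives

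$$\big|\mathbb E\big(\varphi([D_T])\mathbf 1_{\mathcal G}\big)\big|=\big|\mathbb E\big(\varphi(\zeta_\tau(T))\mathbf 1_{\mathcal G^c}\big)\big|\le2r\,\mathbb P(\mathcal G^c)\le e^{-\ell/6}.\qquad\blacksquare$$

## 3 Main results for generalized linear models

### 3.1 Posterior expectations and marginals

**Theorem 3.** *There are absolute constants $A_1,A_2$ such that the following holds under Assumption 1.1, with $\lambda\le1$. Let $\varepsilon,\delta\in(0,1]$ and $k\ge1$. Run (5)–(6) with*

$$L=\log\frac{enk}{\lambda\varepsilon\delta},\qquad m=\frac{A_1L^4}{\varepsilon},\qquad T=\frac{A_2L}{\lambda}.$$

*The expected number of steps is $O((n+\kappa)L^5/\varepsilon)$. For any $v_1,\dots,v_k$ in the unit ball of $\mathbb R^d$:*

1. *Every holomorphic $f\colon\mathbb S^k\to\mathbb C$ that is $1$-Lipschitz for $\|\cdot\|_\infty$ satisfies*
$$\Big|\mathbb Ef\big((\Pi\langle v_j,X_T\rangle)_{j\le k}\big)-\int f\big((\langle v_j,x\rangle)_{j\le k}\big)\,d\pi(x)\Big|\le\delta.$$
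2. *There is a coupling of $X_T$ with $Y\sim\pi$, not depending on the $v_j$, such that*
$$\mathbb P\Big(\max_{j\le k}|\langle v_j,X_T-Y\rangle|>\varepsilon\Big)\le\delta.$$

**Remark 3.1.** The first conclusion already holds with $\varepsilon=1$. Taking $k=1$, $f(z)=z$ and the supremum over $v_1$ gives

$$\Big|\mathbb E\operatorname{Re}X_T-\int x\,d\pi\Big|\le\delta$$

in Euclidean norm. Thus the bias decays faster than every power of the step size, with no dependence on $d$.

The proof uses two lemmas, which are proved in Appendix B. Let $P$ be the orthogonal projection onto the span of the $a_i$. Under $\pi$, the component $(I-P)x$ follows the prior and is independent of $Px$. We can therefore choose $Y_0\sim\pi$ with $(I-P)Y_0=(I-P)X_0$.

Let $Y$ solve (2) with the Brownian motion of the algorithm. Let $X^\circ$ be a second copy of the algorithm, with the same Brownian motion, clocks and multipliers, started from

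$$X_0^\circ=Y_0,\qquad c_i^\circ=g_i(\langle a_i,Y_0\rangle).$$

**Lemma 3.1** (Global estimates). *If $m\ge960$, then*

$$\mathbb E|X_T-X_T^\circ|^2\le\frac{Cn^3}{\lambda^2}e^{-2\lambda T},\qquad\mathbb E|X^\circ_T-Y_T|^2\le\frac{Cn^3}{\lambda^2}(1+T).$$

**Lemma 3.2** (Regularity at stationarity). *The paths $z_i(t)=\langle a_i,Y_t\rangle$ satisfy (9) with probability at least $1-Cn(1+T/h)e^{-r/(Ch)}$.*

**Proof of Theorem 3.** Take $\mathcal V=(a_1,\dots,a_n,v_1,\dots,v_k)$, $r=\varepsilon/C_*$ and $\ell=A_2L$. Set $A_1=C_*^2A_2^4$, so that $m=C_*\ell^4/r$ and $T=\ell/\lambda$. For $A_2$ sufficiently large, the conditions on the parameters in Theorem 2 hold.

Condition on the path $Y$, which is independent of the clocks and multipliers. The Brownian terms cancel in $D=X^\circ-Y$, and this process follows (7)–(8). Let $\mathcal H$ be the event that (9) holds and that the event $\mathcal G$ of Theorem 2 occurs. Since $r/h=\ell$, Lemma 3.2 and Theorem 2 give $\mathbb P(\mathcal H^c)\le e^{-\ell/C}$ for $A_2$ large.

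On $\mathcal H$ we have $\max_j|\langle v_j,D_T\rangle|<r\le\varepsilon/2$. By Lemma 3.1 and Markov's inequality,

$$\mathbb P\Big(\max_j|\langle v_j,X_T-Y_T\rangle|>\varepsilon\Big)\le e^{-\ell/C}+\frac{Cn^3e^{-2\ell}}{\lambda^2\varepsilon^2}.$$

This is at most $\delta$ for $A_2$ large, which proves the second claim.

For the first claim, put $F(x)=f((\Pi\langle v_j,x\rangle)_j)$. This function is $1$-Lipschitz on $\mathbb C^d$. Conditionally on a path $Y$ satisfying (9), apply Theorem 2 to

$$\varphi(\zeta)=f\big((\langle v_j,Y_T\rangle+\zeta_{v_j})_j\big)-F(Y_T).$$

The projection $\Pi$ is inactive on $\mathcal H$, so

$$\big|\mathbb E\big((F(X_T^\circ)-F(Y_T))\mathbf 1_{\mathcal H}\big)\big|\le e^{-\ell/6}.$$

Using Cauchy–Schwarz on $\mathcal H^c$, we obtain

$$|\mathbb EF(X_T)-\mathbb EF(Y_T)|\le\mathbb E|X_T-X_T^\circ|+e^{-\ell/6}+\big(\mathbb P(\mathcal H^c)\,\mathbb E|X_T^\circ-Y_T|^2\big)^{1/2}.$$

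By Lemma 3.1, the right-hand side is at most $\delta$ for a sufficiently large absolute constant $A_2$. $\blacksquare$

### 3.2 Bayesian logistic regression

**Theorem 4.** *Consider logistic regression with $|a_i|\le1$, arbitrary labels, and any $\lambda>0$. Let $v,v_1,\dots,v_k$ lie in the unit ball, and let $\varepsilon,\delta\in(0,1)$.*

1. *One can draw a label whose law is within total variation distance $\delta$ of the posterior predictive law at $v$, using $O\big((n+\kappa)\log^5((n+\kappa)/\delta)\big)$ steps in expectation.*
2. *With probability at least $1-\delta$, one can compute all of $p(v_1),\dots,p(v_k)$ within $\varepsilon$, in expected time*
$$O\Big(\frac d{\varepsilon^2}\Big((n+\kappa)\log^5\frac{n+\kappa}{\varepsilon}+k\Big)\log\frac{2k}\delta\Big).$$

**Remark 3.2.** For $\lambda=1$ and a small fixed $\varepsilon$, the number of steps is optimal up to logarithms. To see this, let one example in a random position have feature $v$, with $|v|=1$, and a random label. Let all other features be orthogonal to $v$. Then $p(v)=\frac12\pm2\operatorname{Var}(\operatorname{sig}(Z))$ with $Z\sim\mathcal N(0,1)$, and the sign is the hidden label. Any algorithm that determines it with probability $2/3$ must read $\Omega(n)$ examples.

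**Proof of Theorem 4.** Rescale so that $\lambda\le1$. The function $\operatorname{sig}$ is holomorphic and $1$-Lipschitz on $\mathbb S$. Its real part is positive there, because $\operatorname{Re}e^{-z}>0$. Since $1-\operatorname{sig}(z)=\operatorname{sig}(-z)$, the estimate

$$\hat p(v)=\operatorname{Re}\operatorname{sig}(\Pi\langle v,X_T\rangle)$$

always lies in $(0,1)$.

Theorem 3 with $k=1$ and accuracy parameter $1$ gives $|\mathbb E\hat p(v)-p(v)|\le\delta$. Returning the label $+1$ with probability $\hat p(v)$ proves the first claim.

For the second, use bias parameter $\varepsilon/2$ and average $\lceil2\varepsilon^{-2}\log(2k/\delta)\rceil$ independent runs. The same runs serve all test points. Hoeffding's inequality and a union bound complete the proof. $\blacksquare$

## A Sensitivity in operator norm

The argument combines a matrix form of the SAGA Lyapunov function with the trace-exponential method for matrix martingales [Tro11].

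**Proof of Lemma 2.1.** Identify $\mathbb C^d$ with $\mathbb R^{2d}$. Let $A_i$ be the real $2\times2d$ matrix of the map $x\mapsto\langle a_i,x\rangle$.

Attach an independent uniform sign $\iota_j$ to the $j$-th ring. Both $\iota_j$ and $\xi_j$ are revealed at that ring. Define

$$\Xi=\frac{\partial D}{\partial\xi}\operatorname{diag}(\iota),\qquad\Gamma_i=\frac{\partial c_i}{\partial\xi}\operatorname{diag}(\iota),\qquad P_i=A_i\Xi .$$

The signs do not affect operator norms. Let $\bar\beta_i$ be the value of $\beta_i$ at the last ring of clock $i$, or at time $0$ if it has not yet rung. Up to time $\sigma$, (3) and (9) give $\bar\beta_i\le2\beta_i$. Consider the $K\times K$ matrices

$$N=\Xi^\top\Xi+\frac1{4m}\sum_i\frac{\Gamma_i^\top\Gamma_i}{\bar\beta_i},\qquad Q_i=\beta_iP_i^\top P_i+\frac{\Gamma_i^\top\Gamma_i}{\bar\beta_i}.$$

Initially $N=0$, and at all times $\|\Xi\|^2\le\|N\|$.

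Suppose that the next ring is the $j$-th. Let $\mathbf e$ be the $j$-th basis vector of $\mathbb R^K$, and put $\tilde Q_i=Q_i+r\,\mathbf e\mathbf e^\top$. The state does not yet depend on $\xi_j$, so $N\mathbf e=0$.

*Drift.* Between rings, (7) gives

$$\dot N=-2\lambda\Xi^\top\Xi-\sum_i(P_i^\top\Gamma_i+\Gamma_i^\top P_i).$$

Let $J_i=dG_i$. Differentiating (11) shows that a ring of clock $i$ replaces $\Gamma_i$ by $J_iP_i$ and $\Xi$ by $\Xi-A_i^\top U_i/m$, where

$$U_i=\big(I+(\omega-1)\,d\chi_i\big)(J_iP_i-\Gamma_i)+\iota_j\,\Omega'(\xi_j)\,\chi_i(t,\nu_i)\,\mathbf e^\top .$$

Here $\omega-1$ acts on $\mathbb R^2$ by complex multiplication. By $\mathbb E\omega=1$, $\mathbb E\iota_j=0$ and (10),

$$\mathbb EU_i=J_iP_i-\Gamma_i,\qquad U_i^\top U_i\preceq C\tilde Q_i.\tag{20}$$

The corresponding jump of $N$ is

$$\Delta_i=-\frac{P_i^\top U_i+U_i^\top P_i}{m}+\frac{|a_i|^2U_i^\top U_i}{m^2}+\frac1{4m}\Big(\frac{P_i^\top J_i^\top J_iP_i}{\beta_i}-\frac{\Gamma_i^\top\Gamma_i}{\bar\beta_i}\Big).$$

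By (10), we have $J_i+J_i^\top\succeq\beta_iI$ and $J_i^\top J_i\preceq\frac94\beta_i^2I$. The cross terms between $P_i$ and $\Gamma_i$ cancel, and we obtain

$$-(P_i^\top\Gamma_i+\Gamma_i^\top P_i)+m\,\mathbb E\Delta_i\preceq-\frac7{16}\beta_iP_i^\top P_i-\frac{\Gamma_i^\top\Gamma_i}{4\bar\beta_i}+\frac Cm\tilde Q_i\preceq-\frac14Q_i+\frac Cm\tilde Q_i.\tag{21}$$

*Jumps.* Suppose that $\|N\|\le R$ at all times so far. Then $\|P_i\|\le\sqrt R$. The matrix $\Gamma_i$ is zero or an earlier value of $J_iP_i$, so $\|\Gamma_i\|\le\frac32\bar\beta_i\sqrt R\le3\beta_i\sqrt R$. It follows that

$$\|U_i\|^2\le C\beta_i^2(R+r),\qquad\|\tilde Q_i\|\le C(R+r).$$

Using (20), we get

$$(P_i^\top U_i+U_i^\top P_i)^2\preceq2\|U_i\|^2P_i^\top P_i+2\|P_i\|^2U_i^\top U_i\preceq C(R+r)\tilde Q_i.$$

Each of the other three terms of $m\Delta_i$ has the form $\pm S$ with $0\preceq S\preceq C\tilde Q_i$, and $S^2\preceq\|S\|S$. Since $(\sum_{l=1}^4S_l)^2\preceq4\sum_lS_l^2$ for symmetric matrices, we conclude that

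$$\Delta_i^2\preceq\frac{C(R+r)}{m^2}\tilde Q_i,\qquad\|\Delta_i\|\le\frac{C(R+r)}m.\tag{22}$$

*A supermartingale.* Set $\theta=c_0m/(R+r)$, where $c_0\le1$ is a small absolute constant. Then $\theta\|\Delta_i\|\le1$, so $e^{\theta\Delta_i}\preceq I+\theta\Delta_i+\theta^2\Delta_i^2$.

We use the Golden–Thompson inequality $\operatorname{tr}e^{S+S'}\le\operatorname{tr}(e^Se^{S'})$. By (21) and (22), the predictable rate of increase of $\operatorname{tr}e^{\theta N}$ is at most

$$\theta\sum_i\operatorname{tr}\Big(e^{\theta N}\Big(-\frac14Q_i+\Big(\frac Cm+Cc_0\Big)\tilde Q_i\Big)\Big)\le\frac{\theta rn}{4}\,\mathbf e^\top e^{\theta N}\mathbf e\le mn.$$

Here we chose the constants so that $C/m+Cc_0\le1/4$, and used $N\mathbf e=0$. Hence $\operatorname{tr}e^{\theta N_t}-mnt$ is a supermartingale when stopped at $\sigma$ or at the first time that $\|N\|\ge R$.

*Moments.* Put $R_l=2^lR_0$, where $R_0=8qr/(c_0m)$. The condition $q\le m/C$ ensures that $R_0\le r$. Let $\theta_l$ be the value of $\theta$ for $R=R_l$. Then $\theta_lR_l\ge4q$.

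Let $\sigma_l$ be the first time $t\le\sigma$ with $\|N_t\|\ge R_l$, and set $\sigma_l=\infty$ if there is none. For $l\ge1$, the jump bound in (22) gives

$$\theta_l\|N_{\sigma_{l-1}}\|\le\theta_lR_l/2+1\qquad\text{on }\{\sigma_{l-1}<\infty\}.$$

On this event, optional stopping between $\sigma_{l-1}$ and $\sigma_l\wedge\sigma$ yields

$$\mathbb P(\sigma_l<\infty\mid\mathcal F_{\sigma_{l-1}})\le\big(Ke^{\theta_lR_l/2+1}+mnT\big)e^{-\theta_lR_l}\le4Ke^{-2q}\le e^{-q}.$$

Thus $\mathbb P(\sigma_l<\infty)\le e^{-ql}$, and

$$\mathbb E\sup_{t\le\sigma}\|N_t\|^{q/2}\le\sum_{l\ge0}R_{l+1}^{q/2}e^{-ql}\le2(2R_0)^{q/2}.$$

Taking $q$-th roots proves the lemma. $\blacksquare$

## B Auxiliary results for the dynamics

### B.1 Global estimates

We first show that, for all $z,z'\in\mathbb C$,

$$\operatorname{Re}\Big(\big(\tilde g_i(z)-\tilde g_i(z')\big)\overline{(z-z')}\Big)\ge\frac1{10}|\tilde g_i(z)-\tilde g_i(z')|^2.\tag{23}$$

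Write $g_i'(\Pi z)=b_1+\mathrm ib_2$. By (3), we have $0<b_1\le2$ and $|b_2|\le b_1/2$.

On the closed strip $|\operatorname{Im}z|\le1/20$, the differential of $\tilde g_i$ sends $w$ to $w^*=(b_1+\mathrm ib_2)w$. Here $\operatorname{Re}(w^*\bar w)=b_1|w|^2$ and $|w^*|^2\le\frac52b_1|w|^2$.

Outside the strip, it sends $w=x+\mathrm iy$ to $w^*=(b_1+\mathrm ib_2)x+\mathrm iy$. Here

$$\operatorname{Re}(w^*\bar w)=b_1x^2+b_2xy+y^2\ge\tfrac12(b_1x^2+y^2),\qquad|w^*|^2\le5(b_1x^2+y^2).$$

In both cases, $\operatorname{Re}(w^*\bar w)\ge|w^*|^2/10$. Integrating along the segment from $z'$ to $z$ and applying Jensen's inequality gives (23).

**Proof of Lemma 3.1.** Integration by parts gives $\mathbb E\langle PY_0,\nabla V(Y_0)\rangle=\operatorname{rank}P\le n$. Monotonicity of $g_i$ and $|g_i(0)|\le1$ give $\langle Px,\nabla V(x)\rangle\ge\lambda|Px|^2-n|Px|$. Therefore $\mathbb E|PY_0|^2\le3n^2/\lambda^2$. Since $|g_i(z)|\le1+|z|$ on $\mathbb R$, it follows that

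$$\mathbb E|X_0-Y_0|^2\le\frac{8n^2}{\lambda^2},\qquad\mathbb E\sum_ig_i(\langle a_i,Y_t\rangle)^2\le\frac{8n^3}{\lambda^2}.\tag{24}$$

For the first bound, put

$$\gamma_i=\tilde g_i(\langle a_i,X\rangle)-\tilde g_i(\langle a_i,X^\circ\rangle),\qquad\Psi=|X-X^\circ|^2+\frac{64}{m^2}\sum_i|c_i-c_i^\circ|^2.$$

Because $\mathbb E\omega=1$, the terms linear in $c_i-c_i^\circ$ cancel between (5) and (6). By $|\omega|=4$ and (23), the generator applied to $\Psi$ is at most

$$-2\lambda|X-X^\circ|^2+\sum_i\Big(-\frac{|\gamma_i|^2}5+\frac{16}m|\gamma_i-(c_i-c_i^\circ)|^2+\frac{64}m\big(|\gamma_i|^2-|c_i-c_i^\circ|^2\big)\Big).$$

For $m\ge960$, this is at most

$$-2\lambda|X-X^\circ|^2-\frac{32}m\sum_i|c_i-c_i^\circ|^2\le-2\lambda\Psi.$$

Dynkin's formula, with localization and Fatou's lemma, gives $\mathbb E\Psi_T\le e^{-2\lambda T}\mathbb E\Psi_0$. The first bound now follows from (24).

For the second, put $\gamma_i^\circ=\tilde g_i(\langle a_i,X^\circ\rangle)-g_i(\langle a_i,Y\rangle)$ and

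$$\Psi^\circ=|X^\circ-Y|^2+\frac{64}{m^2}\sum_i|c_i^\circ|^2.$$

The same calculation bounds the generator applied to $\Psi^\circ$ by

$$\sum_i\Big(-\frac{|\gamma_i^\circ|^2}5+\frac{96}m|\tilde g_i(\langle a_i,X^\circ\rangle)|^2\Big)\le\sum_ig_i(\langle a_i,Y\rangle)^2 .$$

Integrating in time and using (24) completes the proof. $\blacksquare$

### B.2 Regularity at stationarity

**Proof of Lemma 3.2.** We use the forward–backward decomposition of [LZ88]. By reversibility, $(Y_{T-t})_{t\le T}$ has the same law as $(Y_t)_{t\le T}$. Hence

$$\tilde B_t=\frac1{\sqrt2}\Big(Y_{T-t}-Y_T+\int_{T-t}^T\nabla V(Y_s)\,ds\Big)$$

is a standard Brownian motion. Subtracting the backward equation from the forward one removes the drift:

$$Y_t-Y_s=\frac{(B_t-B_s)-(\tilde B_{T-s}-\tilde B_{T-t})}{\sqrt2}.$$

Any two times at distance at most $h$ lie in a common interval $[jh,(j+2)h]\cap[0,T]$. By the reflection principle, the oscillation of $\langle a_i,B\rangle$ over such an interval exceeds $\sqrt{r/2}$ with probability at most $Ce^{-r/(Ch)}$. The same holds for $\tilde B$. A union bound over the $n$ examples and the at most $1+T/h$ intervals proves the lemma. $\blacksquare$
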